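# Distributional Equivalence of Causal Graphs with Latent Variables under Soft Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kocaoglu, Jaber, Shanmugam and Bareinboim characterized when two causal graphs with latent variables impose the same do-calculus invariances on a family of soft experiments. Two such graphs may still generate different data. We study the finest equivalence, under which two graphs generate exactly the same tuples of distributions. For discrete variables, we characterize it graphically whenever the experiments resolve the confounders, a combinatorial condition that holds, for example, if each confounded variable is perturbed once on its own. The main tool is a new inequality between observational and experimental distributions. As a consequence, the model for one observational and $n$ single-target soft experiments on $n$ variables determines the marginalized DAG, that is, every direct cause and every set of variables with a common latent cause. No experiments on the observed variables can determine more, and the previous result of this strength uses hard interventions on all $2^n$ subsets. If the in-degree or the size of the confounders is bounded, $O(\log n)$ experiments suffice. Finally, we give a learning algorithm that is sound without faithfulness and, for large enough state spaces, recovers the marginalized DAG on a nonempty open subset of its model.

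## 1 Introduction

Experiments are run to tell competing causal explanations apart. Before fitting a graph to their results, one should know which graphs the experiments could distinguish at all. This is hardest when some variables are hidden and the interventions are *soft*, so that a mechanism is replaced by another one that the experimenter does not know.

Kocaoglu et al. [14] answer this question for one family of constraints. These are the conditional independences and the invariances $P_I(y\mid w)=P_J(y\mid w)$ given by a direct application of do-calculus. Their Theorem 2 states that two graphs impose the same such constraints, or are *$\mathcal I$-Markov equivalent*, if and only if their augmented maximal ancestral graphs (MAGs) have the same skeleton, unshielded colliders, and colliders on common discriminating paths.

The data can say more. Consider the graph $a\to b\to c$ with a latent common cause of $b$ and $c$, and a second graph that also has the edge $a\to c$. They are $\mathcal I$-Markov equivalent for every family of soft experiments, and Zhou et al. [24] use this pair to motivate hard interventions. However, if $P_a$ results from a soft intervention on $a$, the first graph implies
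$$P(X_a=X_b=X_c=0)+P_a(X_b=0,\ X_c\neq 0)\le 1,$$
and the second does not.

Confounders are harder to detect than edges. In a complete DAG, every variable can copy information from its predecessors. It is then unclear whether a few experiments can separate one latent cause of all $n$ variables from $n$ latent causes that each miss one variable. We show that single-target experiments can.

Our contributions are as follows.

- We derive an inequality that holds whenever a set of variables has no common latent cause (Theorem 1).
- We characterize equivalence under *all* constraints, for every family of experiments that resolves the confounders (Theorem 2). The experiments need not be controlled, and their targets need not be known.
- We show that $n+1$ experiments determine the marginalized DAG, and that $O(\log n)$ suffice for bounded in-degree or bounded confounder size. For every family of experiments, we identify exactly which edges of the latent projection it determines (Theorem 3).
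- We turn the inequalities into a learning algorithm (Theorem 4).

## 2 Background and Related Work

**Causal Graphs:** A causal graph $\mathcal D$ is a DAG on observed variables $V$ and latent variables $L$, with $|V|=n$. Each observed variable has a fixed finite state space containing $0$ and $1$. Latent state spaces are finite and otherwise unrestricted. There is no selection bias.

**Soft Interventions:** A *design* is a finite set $\mathcal I$ of experiments with an equivalence relation $\sim_v$ on $\mathcal I$ for each $v\in V$. Here $I\sim_v J$ means that $v$ has the same mechanism in $I$ and $J$. We write
$$\Delta(I,J)=\{v: I\not\sim_v J\}.$$
The *controlled* designs of [14] have $\mathcal I\subseteq 2^V$ and $\Delta(I,J)=I\triangle J$. If every experiment uses new mechanisms for its targets, then $\Delta(I,J)=I\cup J$ for distinct experiments. We count the observational regime $\emptyset$ as an experiment.

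The *model* $\mathcal M(\mathcal D)$ is the set of tuples $(P_I)_{I\in\mathcal I}$ of the form
$$P_I(x_V)=\sum_{x_L}\ \prod_{\ell\in L}P(x_\ell\mid x_{pa(\ell)})\prod_{v\in V}P_I(x_v\mid x_{pa(v)}),$$
where the factor of $v$ depends on $I$ only through its $\sim_v$-class. As in [14], a new mechanism may depend on latent parents.

**Marginalized DAGs:** The *marginalized DAG* (mDAG) $G$ of $\mathcal D$, due to Evans [5], has vertex set $V$. It has the edge $u\to v$ if $\mathcal D$ has a directed path from $u$ to $v$ whose interior nodes are latent. A nonempty set $S\subseteq V$ is a *face* if it is a singleton or if some latent node has such a path to every member of $S$. A variable is *confounded* if it lies in a face of size at least two.

We write $G\subseteq H$ if every edge and every face of $G$ belongs to $H$. The *latent projection* records only the edges and the faces of size two. The model depends only on the mDAG (Lemma 1), so we write $\mathcal M(G)$.

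**Related Work:** Interventional equivalence without latents is characterized in [8, 23]. The characterization of [14] was extended to unknown targets in [11] and to hard interventions in [24]. Hou et al. [9] show that single-target interventions on all variables identify a MAG, even under selection. These works use equality constraints, which depend on a graph only through its latent projection [6].

The closest result is that of Ansanelli, Wolfe and Spekkens [1]. They prove that no scheme for probing the observed variables separates graphs with the same mDAG. They also prove that, under hard interventions on all $2^n$ subsets, model inclusion is mDAG inclusion. We obtain this conclusion from $n+1$ soft experiments. For observational data alone, they classify the three-variable case and part of the four-variable case [2].

Inequality constraints go back to Pearl [17]; see also [4, 12, 20]. We borrow the device of holding irrelevant variables constant from [4, 5], and the use of perfect correlation to witness a common cause from [21]. Finner's inequality [7] was applied to networks of independent sources in [18]. Separating systems are used to design hard experiments in [10, 15].

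**Notations:** From now on, $pa(v)$ refers to the mDAG, and $X_v$ is the value of $v$. The all-zero configuration of any set of variables is $\mathbf 0$. A design is *atomic* if it includes experiments $\emptyset$ and $\{v\}$, for all $v\in V$, with $\Delta(\emptyset,\{v\})=\{v\}$. Their distributions are written $P$ and $P_v$.

## 3 Do-Inequalities – Comparing Observational and Experimental Distributions

We may run all experiments on the same values of the latent variables. A variable that has the same mechanism and the same parent values in two experiments then takes the same value in both. This gives a form of the instrumental inequality [17, 4].

**Proposition 1 (missing edge).** *Let $u\neq v$, $u\notin pa(v)$ and $v\notin\Delta(I,J)$. Every tuple in $\mathcal M(G)$ satisfies*
$$P_I(\mathbf 0)+P_J\big(X_v\ne0,\ X_j=0\text{ for all }j\notin\{u,v\}\big)\le 1. \tag{1}$$

The next constraint concerns a missing confounder of any size.

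**Theorem 1 (missing confounder).** *Let $S$ be a set of $s\ge2$ variables that is not a face of $G$, and let $y\in S$ have no child in $S$. Let $I_i$, $i\in S$, be experiments such that, for $i\neq y$, the set $\Delta_i=\Delta(I_y,I_i)$ contains $i$ but not $y$. Let $x$ be a configuration that is nonzero exactly at $y$. For $i\ne y$, let $R_i$ be the set of configurations $z$ satisfying both of the following:*

*(a) $z=x$, or $z_j\ne0$ for some $j\in\Delta_i\setminus\{i\}$;*

*(b) $z_i=0$, or $z_j\neq0$ for some $j\in pa(i)$.*

*Then every tuple in $\mathcal M(G)$ satisfies*
$$P_{I_y}(x)-\sum_{i\in S\setminus\{y\}}P_{I_i}(R_i)\ \le\ \prod_{i\in S}\big(1-P_{I_i}(\mathbf 0)\big)^{1/(s-1)}. \tag{2}$$

In an atomic design we can take $I_y=\emptyset$ and $I_i=\{i\}$. Then $R_i=\{x\}$, and (2) becomes
$$P(x)-\sum_{i\in S\setminus\{y\}}P_i(x)\ \le\ \Big[(1-P(\mathbf 0))\prod_{i\in S\setminus\{y\}}(1-P_i(\mathbf 0))\Big]^{1/(s-1)}. \tag{3}$$

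For example, take the complete DAG on $a,b,c$, in this order, with one latent cause for each pair. Then (3) holds with $y=c$. A latent fair bit shared by all three variables can violate it. Let $c$ always report the bit, and let $a$ and $b$ report it when perturbed and output $0$ otherwise. The left side is $1/2$, and the right side is $2^{-3/2}$. The directed edges cannot imitate this behavior, because a perturbed variable sees only zeros among its parents.

## 4 Interventional Equivalence under All Constraints

**Definition 1.** *Two graphs are* distributionally equivalent *for a design if they have the same model.*

**Proposition 2.** *(a) For a controlled design, distributionally equivalent graphs are $\mathcal I$-Markov equivalent. (b) For every graph and design, the model determines all the sets $\Delta(I,J)$.*

The converse of (a) fails, as the introduction shows. Our characterization uses the following condition on the design.

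**Definition 2.** *A design* separates $u$ from $v$ *if some $\Delta(I,J)$ contains $u$ but not $v$. It* resolves *a set $S$ in a graph $H$ if, for every $y\in S$, there are experiments $I_i$, $i\in S$, such that for all $i\ne y$,*
$$i\in\Delta(I_y,I_i)\qquad\text{and}\qquad \Delta(I_y,I_i)\cap\big(\{y\}\cup(pa_H(i)\cap S)\big)=\emptyset .$$

A pair is resolved exactly when each member is separated from the other. The next statement holds for all graphs and all designs.

**Proposition 3.** *Suppose $\mathcal M(G)\subseteq\mathcal M(H)$.*

*(a) If $u\to v$ is an edge of $G$ and $u$ is separated from $v$, then $u\to v$ is an edge of $H$.*

*(b) If $S$ is a face of $G$ and is resolved in $H$, then $S$ is a face of $H$.*

As in [14], we represent the design by F-nodes.

**Definition 3 (Augmented DAG).** *$Aug(G)$ is the DAG formed by the directed edges of $G$ together with one root node for each distinct nonempty set $\Delta(I,J)$, whose children are the members of that set.*

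**Theorem 2.** *Suppose the design resolves every face of $G_1$ in $G_2$, and every face of $G_2$ in $G_1$. Then $G_1$ and $G_2$ are distributionally equivalent if and only if:*

1. *$G_1$ and $G_2$ have the same faces;*
2. *$Aug(G_1)$ and $Aug(G_2)$ have the same skeleton and the same unshielded colliders;*
3. *every confounded variable has the same parents in $G_1$ and $G_2$.*

The hypothesis holds in each of the following cases.

- Neither graph has confounded variables, and the design is arbitrary. Only condition 2 remains, as in [22, 23].
- The design includes $\emptyset$ and a single-target experiment for each variable that is confounded in either graph. The other experiments are arbitrary.
- All faces have size at most two, the design is controlled, and the members of each confounded pair have different nontrivial relations $\sim_v$. Three experiments can achieve this for any $n$ if the confounded pairs of the two graphs together form a 3-colorable graph.

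By Proposition 2(b), the theorem also applies to pairs consisting of a graph and an unknown design. One adds the condition that the two designs coincide.

For richer designs, each equivalence class is a single mDAG.

**Theorem 3.** *Let $n\geq 2$.*

*(a) For an atomic design and arbitrary graphs,*
$$\mathcal M(G)\subseteq\mathcal M(H)\iff G\subseteq H. \tag{4}$$
*In particular, two causal graphs are distributionally equivalent if and only if they have the same mDAG.*

*(b) For $1\le r<n$, there is a controlled design with at most $\lceil e(r+1)^2\ln n\rceil+1$ experiments such that (4) holds whenever all faces of $G$ have size at most $r+1$, or all variables have fewer than $r$ parents in $H$.*

*(c) Fix any design. The model determines, for all graphs, whether $u\to v$ is an edge if and only if $u$ is separated from $v$. It determines, for all graphs, whether $\{u,v\}$ is a face if and only if each is separated from the other. The smallest controlled design that determines the latent projection of every graph has exactly $\lceil\log_2(n+1)\rceil+1$ experiments.*

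Part (c) shows that the hypothesis of Theorem 2 cannot be dropped for any pair of variables.

The refinement over $\mathcal I$-Markov equivalence can be doubly exponential. For $n\ge5$, take a complete DAG in which all pairs are faces. Add any collection of faces of size $\lceil n/2\rceil$, along with their subsets. The resulting $2^{\binom{n}{\lceil n/2\rceil}}$ graphs share one latent projection, so they lie in one $\mathcal I$-Markov class for every $\mathcal I$. By Theorem 3(a), an atomic design gives them pairwise different models, already for binary variables.

## 5 Learning by Combining Observations and Single-Target Experiments

Constraint-based algorithms such as that of [14] remove an edge when an equality holds, and this step needs faithfulness. Algorithm 1 adds an edge or a face when an inequality fails.

**Algorithm 1** Learning the mDAG from an atomic design

> **Input:** $P$ and $(P_v)_{v\in V}$. Start with no edges and only singleton faces.
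>
> **Phase I: Learn Edges.** For each $u\neq v$, add $u\to v$ if (1) fails with $I=\emptyset$ and $J=\{u\}$.
>
> **Phase II: Learn Confounders.** For each $S$ with $|S|\ge2$, add $S$ and its nonempty subsets as faces if, for every $y\in S$, inequality (3) fails for some $x$ that is nonzero exactly at $y$.
>
> **Output:** the resulting graph $\widehat G$.

**Theorem 4.** *Let the design be atomic.*

*(a) For every tuple in $\mathcal M(G)$, the output satisfies $\widehat G\subseteq G$.*

*(b) Suppose each variable $v$ has at least $3+\phi_v$ values, where $\phi_v$ is the number of maximal faces of size at least two that contain $v$. Then the tuples with $\widehat G=G$ form a nonempty relatively open subset of $\mathcal M(G)$, which includes strictly positive tuples. Such a tuple lies in $\mathcal M(H)$ if and only if $G\subseteq H$.*

On this open set, one tuple of distributions singles out $G$ as the unique minimal explanation. We do not claim that the set is dense, since a graph with a given confounder can also generate data that satisfy (3).

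## 6 Conclusions

We characterized when two causal graphs with latent variables generate the same soft-interventional data, provided the design resolves their confounders. Under an atomic design this covers all graphs and determines the mDAG, which by [1] is the limit of what can be determined.

We do not characterize equivalence when confounders are unresolved, a case that contains the observational problem of [2]. We also do not determine the least number of experiments needed for unrestricted mDAGs. Theorem 3 places it between $\lceil\log_2(n+1)\rceil+1$ and $n+1$ for controlled designs.

## 7 Appendix

### 7.1 Functional form of the model

The following is the reduction of [5], applied to all experiments at once.

**Lemma 1.** *Let $G$ be the mDAG of $\mathcal D$. A tuple lies in $\mathcal M(\mathcal D)$ if and only if there are independent finite-valued variables $U_S$, one for each face, and functions $f_v^I$ depending on $I$ only through its $\sim_v$-class, such that the solution of*
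$$X_v^I=f_v^I\big(X^I_{pa(v)},U_{[v]}\big),\qquad U_{[v]}=(U_S)_{S\ni v},$$
*has law $P_I$ for every $I$.*

*Proof.* Write each node of $\mathcal D$ as a function of its parents and an independent noise variable. The noise lists a response for every parent configuration and every mechanism of that node. Substitute the equations of the latent nodes, which do not depend on $I$, into those of the observed nodes. Each observed variable is then a function of its mDAG parents and some noise variables, and each noise variable that occurs is used by the members of one face.

Conversely, make each $U_S$ part of the noise of a latent node witnessing the face $S$, or of $v$ itself if $S=\{v\}$. Let every latent node store its noise and the values of its parents. Each observed $v$ then has access to $X_{pa(v)}$ and $U_{[v]}$. ∎

We call this representation a *realization*. If $\{u,v\}$ is not a face, then $U_{[u]}$ and $U_{[v]}$ are independent.

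By Carathéodory's theorem, applied to each $U_S$ in turn as in [19], the number of values of $U_S$ can be bounded. Hence $\mathcal M(G)$ is compact. It is the closure of the tuples generated by strictly positive mechanisms that really change under intervention. Graphs with different models therefore remain different under those additional requirements.

In all constructions below, variables that are not mentioned are constantly $0$.

### 7.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Take a realization, in which $f_v^I=f_v^J$. The first event implies $f_v^I(\mathbf 0,U_{[v]})=0$. Since $u\notin pa(v)$, the second implies $f_v^I(\mathbf 0,U_{[v]})\neq0$. The events are therefore disjoint. ∎

We use the following case of Finner's inequality [7]. Suppose each of $s\geq2$ events $A_i$ is determined by a subset of a finite family of independent variables, and each variable belongs to at most $s-1$ of these subsets. Then
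$$\Pr\Big(\bigcap_i A_i\Big)\le\prod_i\Pr(A_i)^{1/(s-1)}.$$

*Proof of Theorem 1.* Take a realization, and define
$$E=\{X^{I_y}=x\},\qquad A_i=\{f_i^{I_i}(\mathbf 0,U_{[i]})\ne0\}\quad(i\in S).$$
The event $X^{I_i}=\mathbf 0$ is disjoint from $A_i$, so $\Pr(A_i)\le1-P_{I_i}(\mathbf 0)$. No face contains all of $S$. By Finner's inequality, $\Pr(\bigcap_{i\in S}A_i)$ is at most the right side of (2).

We have $E\subseteq A_y$. Fix $i\ne y$. We claim that $X^{I_i}\in R_i$ on $E\setminus A_i$.

Condition (b) holds because, outside $A_i$, zero parents force $X_i^{I_i}=0$.

For (a), suppose $X^{I_i}\ne x=X^{I_y}$. Let $j$ be the first variable, in a topological order, at which the two differ. Its parents have the same values in both experiments, so $j\in\Delta_i$. In particular $j\neq y$, so $x_j=0$ and $X^{I_i}_j\neq0$. Moreover $j\ne i$. Indeed, $y\notin pa(i)$, so the parents of $i$ are zero in $x$, and $A_i$ fails. This proves the claim.

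Consequently,
$$\Pr\Big(\bigcap_{i\in S}A_i\Big)\ge\Pr(E)-\sum_{i\ne y}\Pr(E\setminus A_i)\ge P_{I_y}(x)-\sum_{i\ne y}P_{I_i}(R_i).\qquad∎$$

### 7.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* (a) Let $\mathcal M(\mathcal D_1)=\mathcal M(\mathcal D_2)$, and fix experiments $I,J$, possibly equal. Form $\mathcal D_k^F$ by adding to $\mathcal D_k$ a binary root $F$ with children $I\triangle J$.

Every DAG with finite state spaces of size at least two has a strictly positive faithful distribution [16]. Take one for $\mathcal D_1^F$. The two values of $F$ supply mechanisms for $I$ and $J$, which we complete to a tuple in $\mathcal M(\mathcal D_1)$. This tuple lies in $\mathcal M(\mathcal D_2)$, so the law of $(F,X_V)$ obeys all d-separations of $\mathcal D_2^F$ among $V\cup\{F\}$. By faithfulness, these hold in $\mathcal D_1^F$.

By symmetry, the two graphs have the same d-separations among $V\cup\{F\}$. As $I,J$ vary, these determine the $\mathcal I$-Markov property by [14, Proposition 1], since conditioning on the other F-nodes amounts to deleting them.

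(b) Consider a tuple in which $P_I$ is the point mass at $\mathbf 0$ and $P_J$ is the point mass at the indicator of $v$. The model contains such a tuple if $v\in\Delta(I,J)$. Conversely, in such a tuple $v$ responds differently to the same parent values, which forces $v\in\Delta(I,J)$. ∎

*Proof of Proposition 3.* (a) Choose $I,J$ with $u\in\Delta(I,J)$ and $v\notin\Delta(I,J)$. Let $X_u=0$ in the $\sim_u$-class of $I$ and $X_u=1$ otherwise, and let $X_v=X_u$. This tuple lies in $\mathcal M(G)$ and makes the left side of (1) equal to $2$. Hence $u\in pa_H(v)$.

(b) Suppose $S$ is not a face of $H$. Choose $y\in S$ with no $H$-child in $S$, and take the experiments $I_i$ from Definition 2. In $G$, let $U_S=\lambda$ be a fair bit, and put $X_y=\lambda$ in every experiment. For $j\in S\setminus\{y\}$, put $X_j=0$ in the $\sim_j$-class of $I_y$ and $X_j=\lambda$ otherwise.

Apply Theorem 1 to $H$, with $x$ the indicator of $y$. We have $P_{I_y}(x)=P_{I_y}(\mathbf 0)=1/2$. For $i\ne y$, experiment $I_i$ yields either $\mathbf 0$ or the indicator of $\{y\}\cup(\Delta_i\cap S)$, each with probability $1/2$. The first configuration fails condition (a). The second fails condition (b), because it is nonzero at $i$ and zero on $pa_H(i)$.

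Thus $P_{I_i}(R_i)=0$, and (2) reads $1/2\le2^{-s/(s-1)}$, which is false. ∎

### 7.4 Proof of Theorem 2

**(If)** An edge $u\to v$ of a DAG is *covered* if the parents of $v$ are exactly $u$ and the parents of $u$. Two DAGs with the same skeleton and unshielded colliders are joined by a sequence of covered edge reversals, in which only the edges oriented differently in the two DAGs are reversed [22, 3].

Apply this to $Aug(G_1)$ and $Aug(G_2)$. Their F-edges agree, so by condition 3 every reversed edge $u\to v$ joins two unconfounded variables. Because the edge is covered, $u$ and $v$ have the same F-parents, so the relations $\sim_u$ and $\sim_v$ coincide. They also have the same other observed parents $Z$.

These two variables use only private noise, and together contribute the factor
$$P_I(x_u\mid x_Z)\,P_I(x_v\mid x_u,x_Z).$$
For each $\sim_u$-class, this is an arbitrary conditional law of $(X_u,X_v)$ given $X_Z$, and it can be factored in the other order. Each reversal therefore preserves the model. Since the faces agree, $\mathcal M(G_1)=\mathcal M(G_2)$.

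**(Only if)** Suppose the models are equal. Proposition 3(b) gives condition 1.

The *copy tuple* on a set $S$ makes all members of $S$ equal to one fair bit, in every experiment. A *root* of $S$ is a member with no parent in $S$. We use two facts.

- If $S$ has exactly one root, the copy tuple is in the model, since every other member can copy a parent.
- If two roots of $S$ do not form a face, the copy tuple is not in the model, since their values would be independent.

*Skeleton.* If $\{u,v\}$ is a face, each member is separated from the other, so the edges between them agree by Proposition 3(a). Otherwise, the copy tuple on $\{u,v\}$ is in the model exactly when an edge joins them. Hence the skeletons agree.

*Condition 3.* Suppose $u$ is confounded, $y\to u$ in one graph $G$, and $u\to y$ in the other graph $H$. By Proposition 3(a), neither of $u,y$ is separated from the other. Hence $\sim_u$ and $\sim_y$ coincide, and $\{u,y\}$ is not a face.

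Choose $w\neq u$ such that $\{u,w\}$ is a face. Then $w$ and $u$ are separated from each other, and so are $w$ and $y$. The edges between $w$ and $\{u,y\}$ therefore agree in $G$ and $H$. If $w$ is a parent of one of $u,y$, it is a child of neither, since otherwise $G$ or $H$ would have a cycle.

We derive a contradiction in each of three cases. Below, $\lambda$ is a fair bit attached to the face $\{u,w\}$.

*Case 1: $w$ is a parent of neither $u$ nor $y$.* Choose $I,J$ with $u\in\Delta(I,J)$ and $w\notin\Delta(I,J)$. Let $b=0$ in the $\sim_u$-class of $I$ and $b=1$ otherwise. With a private fair bit $c$ for $y$, the graph $H$ realizes
$$X_w=\lambda,\qquad X_u=\lambda\oplus b,\qquad X_y=cX_u .$$

Consider a realization in $G$. We cannot have $X_u=X_y=0$ in both $I$ and $J$ with positive probability. Indeed, $w$ would then take the same value in both, whereas $X_w=X_u$ in $I$ and $X_w\ne X_u$ in $J$.

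For $K\in\{I,J\}$, put
$$Y_K=\{f_y^K(\mathbf 0,U_{[y]})=0\},\qquad Z_K=\{f_u^K(\mathbf 0,U_{[u]})=0\}.$$
The parents of $y$ in $G$ are always zero, so $\Pr(Y_K)=P_K(X_y=0)=3/4$. Also, $Y_K\cap Z_K$ is almost surely the event $X_u^K=X_y^K=0$, which has probability $1/2$. Since $U_{[y]}$ and $U_{[u]}$ are independent, $\Pr(Z_K)=2/3$. Therefore
$$\Pr(Y_I\cap Y_J\cap Z_I\cap Z_J)=\Pr(Y_I\cap Y_J)\Pr(Z_I\cap Z_J)\ge\tfrac12\cdot\tfrac13>0,$$
a contradiction.

*Case 2: $w\to y$.* Choose $I,J$ with $w\in\Delta(I,J)$ and $u,y\notin\Delta(I,J)$. Let $b=0$ in the $\sim_w$-class of $I$ and $b=1$ otherwise. The graph $H$ realizes
$$X_w=\lambda\oplus b,\qquad X_u=\lambda,\qquad X_y=X_uX_w .$$

Consider a realization in $G$. If $X_w^I=X_w^J$, then $y$ and $u$ also take the same values in both experiments. This has probability zero, since $X_u=X_w$ in $I$ and $X_u\ne X_w$ in $J$. So, almost surely, $X_w$ is $0$ in one experiment and $1$ in the other, and $X_u^I=X_u^J$. Call this common value $\mu$; it is a fair bit.

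In the experiment with $X_w=0$ we have $X_y=0$, so $\mu=f_u^I(\mathbf 0,U_{[u]})$. In the other experiment $\mu=X_y$, so $\mu=f_y^I(z,U_{[y]})$, where $z$ is $1$ at $w$ and $0$ elsewhere. Thus $\mu$ is a function of each of two independent variables, a contradiction.

*Case 3: $w\to u$, and $w$ is not a parent of $y$.* If $\{y,w\}$ is a face, exchange $u$ with $y$ and $G$ with $H$, and apply Case 2. Otherwise, $y$ and $w$ are two roots of $\{u,y,w\}$ in $G$ that do not form a face, while $w\to u\to y$ in $H$. The copy tuple on this set lies in $\mathcal M(H)$ but not in $\mathcal M(G)$.

This proves that all edges at confounded variables have the same direction in both graphs.

*Unshielded colliders.* Let $a\to v\leftarrow a'$ be unshielded in $Aug(G_1)$. We show that it is a collider in $Aug(G_2)$.

- If $a$ and $a'$ are both F-nodes, this is immediate.
- If exactly one of them, say $a$, is an F-node, then $v$ is separated from $a'$. Proposition 3(a) excludes $v\to a'$ from $G_2$.
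- If $\{a,a'\}$ is a face, both variables are confounded, so both edges keep their direction.
- Otherwise, the copy tuple on $\{a,v,a'\}$ is not in $\mathcal M(G_1)$. It would be in $\mathcal M(G_2)$ if the triple were a non-collider there.

By symmetry, condition 2 follows. ∎

### 7.5 Proof of Theorem 3

If $G\subseteq H$, a realization in $G$ is also one in $H$, so $\mathcal M(G)\subseteq\mathcal M(H)$.

(a) An atomic design separates every variable from every other. It resolves every set in every graph, using $I_y=\emptyset$ and $I_i=\{i\}$. Apply Proposition 3.

(b) We use the standard random construction of a superimposed code, a notion from [13]. Draw $m=\lceil e(r+1)^2\ln n\rceil$ target sets, including each variable independently with probability $1/(r+1)$.

Fix a variable $i$ and a set $W$ of $r$ other variables. One target set contains $i$ and avoids $W$ with probability at least $1/(e(r+1))$. There are at most $n^{r+1}$ pairs $(i,W)$. The probability that some pair has no such target set is thus less than
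$$n^{r+1}e^{-m/(e(r+1))}\le1.$$

Fix a successful draw and add $\emptyset$. This design separates all ordered pairs. Under either assumption in (b), the set $\{y\}\cup(pa_H(i)\cap S)$ has at most $r$ elements for every face $S$ of $G$ and distinct $i,y\in S$. Hence $S$ is resolved in $H$, with $I_y=\emptyset$. Apply Proposition 3.

(c) Sufficiency follows from Proposition 3. For necessity, suppose $u$ is not separated from $v$. Then the $\sim_v$-class of an experiment determines its $\sim_u$-class. Let $G$ have only the edge $u\to v$ and singleton faces. Let $H$ have no edges and $\{u,v\}$ as its only nontrivial face.

Given a realization in $G$, attach the noise of $u$ to the face $\{u,v\}$. Then $v$ can recompute $X_u$, which gives a realization in $H$. Conversely, for a tuple in $\mathcal M(H)$, the law of $X_u$ depends only on the $\sim_u$-class, and the law of $(X_u,X_v)$ only on the $\sim_v$-class. Factoring the latter as $P_I(x_u)P_I(x_v\mid x_u)$ shows that the tuple lies in $\mathcal M(G)$. So the models are equal, and neither the edge nor the face is determined.

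In a controlled design with $m$ experiments, each $\sim_v$ has at most two classes. Hence $u$ is separated from $v$ exactly when $\sim_u$ has two classes and differs from $\sim_v$. There are $2^{m-1}-1$ partitions into two nonempty classes, so separating all ordered pairs requires $n\le2^{m-1}-1$.

To attain this bound, number the variables $1,\dots,n$. Use $\emptyset$ and, for each of the $\lceil\log_2(n+1)\rceil$ binary digits, the set of variables whose number has that digit equal to $1$. ∎

### 7.6 Proof of Theorem 4

(a) Proposition 1 shows that every reported edge is in $G$. If $S$ is not a face, choose $y\in S$ with no child in $S$. By Theorem 1, inequality (3) holds for this $y$ and every admissible $x$, so $S$ does not pass the test in Phase II. Nonempty subsets of faces are faces, so $\widehat G\subseteq G$.

(b) We construct one tuple that violates all the required inequalities at once.

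For each maximal face $S$ with $|S|\ge2$ and each $y\in S$, let $U_S$ contain a bit $\lambda_{S,y}$ that equals $1$ with probability $\varepsilon$. Let $N$ be the number of these bits, and put $\delta=2^{n+1}(N+1)\varepsilon$. Each variable $v$ also has a private fair bit $c_v$ and a private bit $b_v$ that equals $1$ with probability $\delta$. All bits are independent. Take $\varepsilon$ small enough that $\delta<1$ and $(1-\varepsilon)^N\ge1/2$.

The values of $v$ include $0,1,2$ and a separate label for each of the $\phi_v$ maximal faces above. Call $v$ *perturbed* in $I$ if $I\not\sim_v\emptyset$. It follows the first applicable rule.

1. If a parent has value $2$ and $c_v=1$, output $1$.
2. If $v$ is perturbed and $b_v=1$, output $2$.
3. If $v$ is perturbed and $\lambda_{S,y}=1$ for some $S\ni v$ and $y\ne v$, output $1$.
4. If $\lambda_{S,v}=1$ for some $S$, output the label of the first such $S$ in a fixed order.
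5. Output $0$.

This is a realization in $G$. It satisfies $1-P(\mathbf 0)\le N\varepsilon$ and $1-P_v(\mathbf 0)\le N\varepsilon+\delta$ for all $v$.

*Edges.* Let $u\to v$ be an edge. In experiment $\{u\}$, suppose that $b_u=1$, all $\lambda$-bits vanish, $c_v=1$, and all other $c$-bits vanish. Then $X_u=2$, $X_v=1$, and all other variables are zero. This event has probability at least $\delta\,2^{-n-1}=(N+1)\varepsilon$. The left side of (1) is thus at least $1+\varepsilon$, and the edge is reported.

*Faces.* Let $S$ be a maximal face of size $s\ge2$, and let $y\in S$. Let $x$ have the label of $S$ at $y$ and zeros elsewhere. The observational experiment yields $x$ when $\lambda_{S,y}$ is the only nonzero $\lambda$-bit, so $P(x)\ge\varepsilon/2$.

In experiment $\{i\}$ with $i\in S\setminus\{y\}$, this label at $y$ requires $\lambda_{S,y}=1$. Rules 1–3 then force $X_i\ne0$, so $P_i(x)=0$. The left side of (3) is therefore at least $\varepsilon/2$, while the right side is at most
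$$(N\varepsilon+\delta)^{s/(s-1)}=o(\varepsilon).$$
For small $\varepsilon$, every maximal face is reported. Together with (a), this gives $\widehat G=G$.

By (a), the condition $\widehat G=G$ on $\mathcal M(G)$ only requires certain strict inequalities between continuous functions, so it is relatively open. Replacing each output by a uniform value with a small probability gives strictly positive tuples in this set.

Finally, let a tuple in this set lie in $\mathcal M(H)$. Part (a), applied to $H$, gives $G=\widehat G\subseteq H$. Conversely, $G\subseteq H$ implies $\mathcal M(G)\subseteq\mathcal M(H)$. ∎
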